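# HOW MANY INTERPRETATIONS DOES UNANIMITY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A premise listing all conditional independencies among $d$ variables can be compatible with $d!$ causal graphs. Active Hypothesis Analysis (AHA) keeps eight candidates and accepts a hypothesis when all of them satisfy it. We ask how large a pool, chosen from the premise alone, must be for this rule to make no errors. For the six Corr2Cause relations, the worst-case answer is exactly $d-1$ when $d\ge3$, and such a pool can be built in polynomial time. For Boolean combinations of $m$ relations, the answer is $d^m$ up to a factor $O_m(\log d)$, compared with the $O_m(d^{2m})$ bound obtained by storing one counterexample per hypothesis. For independently sampled candidates, the optimal pool size is $\Theta_m(d^m\log d)$, attained by a polynomial-time sampler. Uniform sampling from the equivalence class can instead require $d^{(1-o(1))d}$ candidates for a single relation.

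## 1 INTRODUCTION

Entailment quantifies over every interpretation of a premise, but a reasoner can keep only a few. A pool of individually correct interpretations may therefore agree on a conclusion that does not follow.

AHA (Anonymous, 2027) makes this issue concrete. It proposes $n=8$ directed acyclic graphs (DAGs) from a premise and reweights them by asking local questions. Its reported judgment is a unanimity vote over the proposed pool. The vote does not use the weights, so its correctness is settled when the pool is proposed. The sufficient condition given for exactness is that the pool cover all consistent DAGs. This leaves a basic question: *how few interpretations can stand in for all of them?*

**What the bounds show.** There are order $d^2$ relations to refute, but suitably chosen candidates refute them in groups, and $d-1$ candidates always suffice. The same square-root saving holds for compound hypotheses. This is harder to prove, because a graph built to refute one part of a hypothesis can destroy the counterexample to another.

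**Contributions.** **(1)** We determine the exact worst-case pool size for single relations. **(2)** We determine its exponent for compound hypotheses. **(3)** We give an independent sampler whose worst-case pool size is optimal up to a constant depending on $m$. **(4)** We show that uniform sampling is far from optimal, and that minimizing the pool for a given premise contains the order-dimension problem.

## 2 RELATED WORK: EQUIVALENCE CLASSES AND SMALL REPRESENTATIVE FAMILIES

**Reasoning over causal text.** Corr2Cause (Jin et al., 2024) labels a relation valid when it holds throughout a Markov equivalence class. Sun et al. (2026) have a language model write down the essential graph of the class. We study the candidate-pool representation used by AHA.

**Enumeration and sampling.** IDA (Maathuis et al., 2009) lists possible effects of a treatment through its possible parent sets. Guo & Perković (2021) give a minimal enumeration for a specified total effect. Wienöbst et al. (2021) sample equivalent DAGs uniformly in polynomial time.

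**Orders and convexity.** Order dimension (Dushnik & Miller, 1941) asks how many linear orders recover a partial order by unanimity. Scrambling families (Spencer, 1971) realize all small patterns among unrestricted permutations. We borrow the dimension-theoretic device of starting an order with a principal down-set. Our main tool is the chordal convexity of Farber & Jamison (1986); related hulls appear in work on collapsibility (Madigan & Mosurski, 1990).

**Closest results.** Fang et al. (2022a) characterize the ancestral relations shared by a whole class. Fang et al. (2022b) decide consistency of direct, ancestral and non-ancestral constraints in polynomial time. Both use the critical sets of Fang & He (2020), and our local certificates for reachability are variants of that idea. These results treat a specified query or constraint set. Keeping one witness for each gives pools of size $O(d^2)$ for single relations and $O_m(d^{2m})$ for $m$ relations. We know of no earlier general bound with a smaller exponent.

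## 3 PRELIMINARIES: EXACT POOLS AND CONVEX SETS

**Premises and hypotheses.** A premise specifies a Markov equivalence class $\mathcal C$ of DAGs on a set $V$ of $d$ variables. For distinct $x,y$, an *atom* is one of four statements:

- $x\to y$: there is an edge from $x$ to $y$.
- $x\rightsquigarrow y$: there is a directed path from $x$ to $y$.
- $\mathrm{conf}(x,y)$: the variables have a common parent.
- $\mathrm{coll}(x,y)$: the variables have a common child.

Atoms cover AHA's local questions and all six Corr2Cause templates. The ancestor template excludes parents, so it is always false for adjacent variables and otherwise equals $x\rightsquigarrow y$. An *$m$-hypothesis* is any Boolean function of at most $m$ atoms.

**Definition 1 (Exact pool).** *A nonempty pool $\mathcal G\subseteq\mathcal C$ is exact for a family of hypotheses if every hypothesis in the family that holds throughout $\mathcal G$ also holds throughout $\mathcal C$.*

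As in AHA's Algorithm 1, the hypothesis is not an input to the proposal step. For valid candidates, an incomplete pool can err only by accepting, contrary to the rejection bias stated after AHA's Definition 2.

**Structure of a class.** An edge is *compelled* if it has the same direction in every member. Let $U$ be the undirected graph on $V$ formed by the other edges. Neighborhoods $N(\cdot)$, cliques and components refer to $U$; for a set $A$, $N(A)$ excludes $A$. An order is *perfect* if the earlier neighbors of each vertex form a clique.

A set is *convex* if it contains every induced path of $U$ between two of its vertices. Cliques and intersections of convex sets are convex. Write $\mathrm{hull}(W)$ for the smallest convex superset of $W$. We use four published facts.

**(F1)** $U$ is chordal. Contracting its components turns the compelled edges into an acyclic graph without loops. If $x\to y$ is compelled and $yz\in U$, then $x\to z$ is a compelled edge. Members of $\mathcal C$ correspond exactly to acyclic orientations of $U$ without v-structures, that is, to orientations induced by perfect orders (Andersson et al., 1997; Hauser & Bühlmann, 2012).

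**(F2)** If $W\subsetneq W'$ are convex, then $W\cup\{v\}$ is convex for some $v\in W'\setminus W$ (Farber & Jamison, 1986). Hence every perfect order of $W$ extends to one of $W'$.

**(F3)** $U$ has at most $d$ maximal cliques. The family $\mathcal S$ consisting of $\varnothing$ and the minimal separators also has at most $d$ members. Within a component, the maximal cliques can be listed, starting with any one, so that each later clique meets the union of its predecessors inside a single predecessor. All of these are computable in polynomial time (Blair & Peyton, 1993).

**(F4)** An edge $x\to y$ is *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. Reversing it preserves the class (Chickering, 1995).

Finally, let $T_y$ contain $y$ and every vertex with a directed path of compelled edges to $y$. Put $D_y=\mathrm{hull}(T_y)$.

## 4 HULL SAMPLING

**Guess, intersect, extend, adjust.** The sampler guesses a few convex sets that should come early. It then grows a perfect order, choosing an intersection of the guesses afresh in each remaining component. A final adjustment handles colliders. Write $P(t)$ for the parents of $t$ along edges of $U$.

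**Algorithm 1: Hull sampler**

```
Require: essential graph, integer m
Draw r, s independently and uniformly from {0, ..., m}
for i = 1, ..., r do
    Draw H_i by one of four rules, chosen uniformly:
        {z} for a uniform vertex z;
        D_y for a uniform vertex y;
        a uniform member of the separator family 𝒮;
        a uniform subset of a uniform maximal clique
W ← ∅; start with the empty order
while W ≠ V do
    A ← the component of U − W containing its least vertex
    Call a nonempty I ⊆ {1, ..., r} eligible if A ∩ ⋂_{i∈I} H_i ≠ ∅
    K ← A ∩ ⋂_{i∈I} H_i for a uniform eligible I (K ← A if none)
    W ← hull(W ∪ K); extend the order to a perfect order of W
Orient U by the order
repeat s times
    Draw a uniform vertex t
    if P(t) ∪ {t} lies in exactly one maximal clique Q then
        Reverse every edge from t to a vertex of Q
return the resulting DAG
```

**Example and cost.** The undirected path $A-B-C$ represents two chains and a fork. The two chains are exact for atoms. They wrongly accept "$A\rightsquigarrow C$ or $C\rightsquigarrow A$", which only the fork refutes.

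A hull is computed by repeatedly adding a shortest path through a component of the complement between two nonadjacent neighbors of that component. The while loop runs at most $d$ times, so one sample costs $2^m\,\mathrm{poly}(d,m)$.

## 5 ANALYSIS: SINGLE RELATIONS AND COMPOUND HYPOTHESES

### 5.1 The exact bound for single relations

**Theorem 1 (Single relations).** *For $d\ge3$, every class on $d$ variables has a pool of at most $d-1$ members that is exact for all atoms. It can be constructed in polynomial time from the essential graph. Some class requires $d-1$ members for the parent template alone.*

For each $y$, a single member simultaneously minimizes its ancestor set and its parent set. The remaining freedom inside cliques handles colliders, and one of these $d$ members can always be saved. Appendix A.2 gives the proof.

### 5.2 The exponent for compound hypotheses

**Theorem 2 (Every possible pattern is likely).** *Algorithm 1 always returns a member $\widehat G$ of $\mathcal C$. For every $G\in\mathcal C$ and all atoms $h_1,\dots,h_m$,*

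$$\Pr\{h_i(\widehat G)=h_i(G)\text{ for all }i\}\ge c_m d^{-m},\qquad c_m=\frac{2^{-m^22^m}}{32^m(m+1)^2}. \tag{1}$$

The proof spends at most one guess per atom and expresses most atoms through the following local condition.

**Definition 2 (Requirement).** *A requirement is a pair $(H,x)$ with $x\notin H$ such that $H$ and $H\cup\{x\}$ are convex. An orientation meets it if every vertex of $N(x)\cap H$ is a parent of $x$.*

The sampler guesses $H$ but never learns $x$, which saves a factor $d$ per atom. Placing $H$ first meets its own requirement but may violate another. The key lemma says that some intersection of the guesses is always safe to place.

**Lemma 1 (Safe intersection).** *Let an acyclic orientation without v-structures of a connected chordal graph meet a nonempty finite family of requirements $(H_j,x_j)$, with every $H_j\neq\varnothing$. Let $Z$ consist of the $x_j$ and their descendants. Then, for some nonempty index set $I$, the set $\bigcap_{i\in I}H_i$ is nonempty and disjoint from $Z$.*

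Appendices A.3–A.5 prove the lemma and Theorem 2. They yield the following bounds, proved in Appendix A.6.

**Theorem 3 (Compound hypotheses).**

*(a) For every class and $0<\beta<1$, a pool of*

$$n\ge c_m^{-1}d^m\big(m\ln(8d^2)+\ln(1/\beta)\big) \tag{2}$$

*independent outputs of Algorithm 1 is exact for all $m$-hypotheses with probability at least $1-\beta$.*

*(b) Let $d\ge3m$ and $M=(\lfloor d/m\rfloor-1)^m$. For some class, every pool exact for $m$-hypotheses has at least $M$ members. For any distribution on that class, exactness with probability at least $1/2$ requires at least $(M-1)\ln(M/2)$ independent draws.*

For fixed $m$, the worst-case size is therefore $\Theta_m(d^m\log d)$ for independent draws from the best distribution. For arbitrary pools it lies between $\Omega_m(d^m)$ and $O_m(d^m\log d)$.

## 6 CONSEQUENCES: ARE EIGHT CANDIDATES ENOUGH?

**Eight suffice through nine variables.** By Theorem 1, every premise has an exact pool of at most eight candidates for the six templates if and only if $d\le9$. Five suffice throughout Corr2Cause, where $d\le6$. At $d=24$, the largest size evaluated by AHA, some premises need 23.

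**Unbiased proposals are not enough.**

**Proposition 1 (Uniform sampling).** *There are classes with a non-entailed parent hypothesis that a uniform member refutes with probability at most $d^{-(1-o(1))d}$. At $d=22$, the probability can be below $3.3\times10^{-6}$.*

On that 22-variable premise, uniform sampling needs over 150,000 candidates to be exact with probability $1/2$. Theorem 1 uses at most 21.

**The best pool for a given premise is hard to find.**

**Proposition 2 (Order dimension).** *From any partial order on $k$ elements, one can construct in polynomial time a class on $2k+1$ variables whose minimum exact pool size for the ancestor template equals the dimension of the order.*

Unless NP = ZPP, order dimension has no polynomial-time $k^{1-\epsilon}$-approximation for any $\epsilon>0$ (Chalermsook et al., 2013). The same therefore holds, with $d^{1-\epsilon}$, for this minimum pool size. Appendix A.7 proves both propositions.

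**Limitations.** We assume valid candidates, a complete independence description and no latent variables. We report no experiments and do not claim that our worst-case premises occur in the benchmarks. The constant $c_m$ is very small, so Eq. (2) establishes a growth rate and is not a practical budget. We do not determine whether arbitrary pools need the logarithmic factor.

## 7 CONCLUSION

Unanimity can be exact with far fewer graphs than the equivalence class contains. Single relations need $d-1$ candidates in the worst case, and each further relation in a hypothesis raises the exponent of $d$ by one. Reaching these bounds requires proposals that favor members which are rare under the uniform distribution.

## A FULL PROOFS

### A.1 Local descriptions of atoms

For $G\in\mathcal C$, the sets $P_G$, $\mathrm{An}_G$ and $\mathrm{De}_G$ of parents, ancestors and descendants use only edges of $U$. The last two include their starting vertices. Each clique is linearly ordered by $G$. We use three elementary observations.

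**(P1)** If the first edge of an induced path in $U$ points forward, every edge does. Otherwise there would be a v-structure.

**(P2)** A set closed under $P_G$ is convex. Indeed, every interior vertex of an induced path has an outgoing path edge, so by (P1) it is an ancestor of an endpoint.

**(P3)** $W$ is convex if and only if $N(A)$ is a clique for every component $A$ of $U-W$. Two nonadjacent vertices of $N(A)$ are joined by an induced path through $A$. Conversely, an induced path leaving $W$ and returning supplies two such vertices.

**Lemma 2 (Reachability).** *For $x\ne y$, $x\rightsquigarrow y$ holds in $G$ if and only if $x\in\mathrm{An}_G(D_y)$. Moreover, $D_y$ meets the component of $y$ only in $y$.*

*Proof.* By (F1), a shortest directed path never has a compelled edge followed by an edge of $U$. Thus $x\rightsquigarrow y$ is equivalent to $x\in\mathrm{An}_G(T_y)$. This set is convex by (P2), so it contains $D_y$ and equals $\mathrm{An}_G(D_y)$. By (F1), $T_y$ meets the component of $y$ only in $y$, and hulls are taken componentwise. □

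**Lemma 3 (Certificates).** *Let $h$ be an atom that is not constant on $\mathcal C$, and let $G\in\mathcal C$.*

*(a) Suppose $h$ is an edge atom, a confounder atom, or a reachability atom true in $G$. There is a vertex $z$ such that every $G'\in\mathcal C$ with $P_{G'}(z)\subseteq P_G(z)$ has $h(G')=h(G)$.*

*(b) Suppose $h$ is a collider atom. There is a set $F$ of one or two vertices, contained in a unique maximal clique $Q$, such that $h$ is false in a member exactly when the last vertex of $Q$ lies in $F$. If $|F|=1$, a compelled edge enters the component of $Q$.*

*Proof.* (a) The inclusion says that all edges leaving $z$ in $G$ are retained. For an edge atom, take the tail of that edge in $G$. For a true confounder atom, take a common parent.

For a false $\mathrm{conf}(x,y)$, suppose $x$ precedes $y$ in a topological order of $G$, and take $z=x$. A common parent in $G'$ would be a parent of $x$ in $G$. Being adjacent to $y$ and earlier than $y$, it would also be a parent of $y$ in $G$, a contradiction.

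For a true $x\rightsquigarrow y$, take $z=x$. A shortest directed $U$-path from $x$ to $D_y$ is induced. Its first edge is retained, so (P1) retains the whole path.

(b) Let $h=\mathrm{coll}(x,y)$. The vertices are adjacent in the skeleton, since v-structures are invariant.

Suppose $xy\in U$. A common child outside their component would be joined by two compelled edges, making $h$ constant. Two nonadjacent common neighbors in $U$ would also make it constant: they cannot both be parents of the later of $x,y$, so one is always a common child. Hence $x$, $y$ and their common neighbors form the unique maximal clique $Q$ containing $F=\{x,y\}$. The claim follows.

Suppose instead that $x\to y$ is compelled. If $w$ is a common child and $y\to w$ is compelled, then $w$ is outside the component of $x$ by (F1). Both edges into $w$ are then compelled, and $h$ is constant. Thus, by (F1), the common children are exactly the children of $y$ along $U$. If $y$ had two nonadjacent neighbors, one would always be a child. So we may take $F=\{y\}$ and $Q=N(y)\cup\{y\}$. □

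### A.2 Proof of Theorem 1

**Lower bound.** Let the essential graph be an undirected star with center $c$. Its members are the orientations away from a root. For each of the $d-1$ leaves $\ell$, only the member rooted at $\ell$ refutes $c\to\ell$.

**A sufficient list of orders.** For each component $B$ with $|B|\ge2$, we seek at most $d-1$ perfect orders with these properties:

1. Each vertex of $B$ is first in some order.
2. For each $y\notin B$, some order begins with the set $D_y\cap B$.
3. For each pair $(Q,F)$ from Lemma 3(b) with $Q\subseteq B$, some order has the last vertex of $Q$ in $F$.

Pad the lists by repetition, and let the $j$th candidate use the $j$th order of every component.

This pool refutes every nonconstant atom. Property 1 makes $P(z)$ empty in some candidate, so Lemma 3(a), applied to a counterexample, handles edges and confounders. If $x\rightsquigarrow y$ is not entailed, then $x\notin D_y$. It is refuted by an order of the component $B$ of $x$ beginning with $D_y\cap B$. Property 2 supplies this order, or Property 1 if $y\in B$. Property 3 handles colliders.

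**Basic orders.** List the maximal cliques $Q_1,\dots,Q_p$ of $B$ as in (F3), and put $R_i=Q_i\setminus\bigcup_{j<i}Q_j$. These nonempty sets partition $B$, and $|R_1|\ge2$. Listing $R_1,\dots,R_p$ with arbitrary internal orders is perfect, since the earlier neighbors of a vertex of $R_i$ lie in $Q_i$.

Choose a cyclic permutation $\pi_i$ of each $R_i$. For $u\in R_i$, define $\sigma_u$ as follows.

- If $i=1$, list $R_1$ with $u$ first and $\pi_1(u)$ last, followed by $R_2,\dots,R_p$.
- If $i>1$ and $|R_i|\ge2$, list $Q_i$ with $u$ first and $\pi_i(u)$ last, and extend by (F2).
- If $|R_i|=1$, take any perfect order starting with $u$.

Every vertex of $R_i$ is last in $Q_i$ in one of these orders. When $|R_i|=1$, any $\sigma_u$ with $u\in R_1$ serves. A set $F$ lying in no maximal clique except $Q_i$ meets $R_i$ by (F3), so Property 3 holds.

If we omit one $\sigma_v$ with $v\in R_1$, the only possible loss is that one vertex of $Q_1$ is never last. Property 3 then survives provided no compelled edge enters $B$, because every $F$ has two vertices.

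**Case 1: some $y\notin B$ has $D_y\cap B=\varnothing$.** Use all $|B|$ basic orders. Property 2 needs at most $d-|B|-1$ more, which exist by (F2).

**Case 2: $B\ne V$, and every $y\notin B$ has $D_y\cap B\ne\varnothing$.** No compelled edge enters $B$, since its tail $y$ would have $D_y\cap B=\varnothing$ by (F1). Choose $y_0\notin B$, $v\in D_{y_0}\cap B$ and $Q_1\ni v$. Omit $\sigma_v$. Add $d-|B|$ orders for Property 2, starting the one for $y_0$ at $v$. The total is $d-1$.

**Case 3: $B=V$.** There are no compelled edges. If $U$ is a tree, choose a non-leaf $v$ and $Q_1\ni v$. Otherwise choose $Q_1$ with at least three vertices and $v\in Q_1$. In the latter case, let $\pi_1$ be cyclic on $Q_1\setminus\{v\}$ instead, and put $v$ second in $\sigma_u$ for each $u\in Q_1\setminus\{v\}$.

Use the $d-1$ orders $\sigma_u$ with $u\ne v$. At most one vertex of $Q_1$ is never last, so Property 3 holds. We check the other atoms directly.

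The order $\sigma_y$ refutes $x\to y$, $x\rightsquigarrow y$ and $\mathrm{conf}(x,y)$. By symmetry of $\mathrm{conf}$, only $x\to v$ and $x\rightsquigarrow v$ remain. By construction, $v$ has distinct neighbors $u,u'$ such that its only proper ancestor is $u$ under $\sigma_u$ and $u'$ under $\sigma_{u'}$. One of these orders refutes both remaining atoms.

All steps take polynomial time. □

### A.3 Proof of Lemma 1

We first record two properties of requirements. Let $H$ be convex, let $x\notin H$, and let $A$ be the component of $U-H$ containing $x$.

**(R1)** *$(H,x)$ is a requirement if and only if $N(x)\cap H=N(A)$.* If some $c\in N(A)$ is not adjacent to $x$, a shortest path from $c$ to $x$ through $A$ violates convexity of $H\cup\{x\}$. Otherwise $N(A)\cup\{x\}$ is a clique containing the neighborhood of every component of $A-x$, and (P3) applies.

**(R2)** *A requirement is met if and only if $x\notin\mathrm{An}(H)$.* A directed path from $x$ enters $H$ at a vertex of $N(A)$. If the requirement is met, this closes a cycle. The converse is immediate.

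Now discard each requirement whose $x_j$ is a proper descendant of another $x_k$. This leaves $Z$ unchanged. For the remaining indices, let $A_j$ be the component of the complement of $H_j$ containing $x_j$, and put $C_j=N(A_j)$.

Connectedness gives $C_j\ne\varnothing$. Its vertices are parents of $x_j$, so the discarding step ensures $C_j\cap Z=\varnothing$. By (R2), $\mathrm{De}(x_j)\subseteq A_j$.

For a vertex $u$, define
$$J(u)=\{j:u\in A_j\},\qquad I(u)=\{j:u\in H_j\}.$$
Choose $u\notin Z$ minimizing $|J(u)|$ and, subject to this, maximizing $|I(u)|$. Let $K=\bigcap_{i\in I(u)}H_i$, read as the whole vertex set if $I(u)$ is empty. It contains $u$ and is convex, hence connected.

**Every $w\in K$ has $J(w)\subseteq J(u)$.** Otherwise, follow a path in $K$ from $u$ to the first vertex $w'$ violating this inclusion. Let $w$ be its predecessor and take $j\in J(w')\setminus J(u)$. Then $w\notin A_j$, so $w\in C_j$ and $w\notin Z$. Also $j\notin I(u)$, since $w'\in K\setminus H_j$. Thus $J(w)\subseteq J(u)$ and $I(w)\supseteq I(u)\cup\{j\}$, contradicting the choice of $u$.

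**$K$ avoids $Z$.** Suppose $w\in K\cap\mathrm{De}(x_k)$, and choose $c\in C_k$. For each $j\in J(c)$, the connected set $\mathrm{De}(x_k)\cup\{c\}$ meets $A_j$ and avoids $C_j$. It therefore lies in $A_j$. Consequently
$$J(c)\subseteq J(w)\subseteq J(u).$$
The first inclusion is strict, because $k\in J(w)\setminus J(c)$. Since $c\notin Z$, this contradicts the choice of $u$.

Finally, $Z\ne\varnothing$ forces $I(u)\ne\varnothing$. □

### A.4 The while loop

Fix $G\in\mathcal C$, convex sets $H_1,\dots,H_r$ and cliques $\Gamma_1,\dots,\Gamma_r$. Let $\mathcal R$ consist of all requirements $(H_i,x)$ met by $G$ whose set $C=N(x)\cap H_i$ lies in $\Gamma_i$. Call the edges from $C$ to $x$ *protected*. The sampler knows only the $H_i$.

**Lemma 4.** *With probability at least $2^{-r^22^r}$, the while loop produces an orientation containing every protected edge.*

*Proof.* Call a requirement in $\mathcal R$ *open* while $C\not\subseteq W$. We maintain the following invariant: an open requirement has $\mathrm{De}_G(x)\cap W=\varnothing$, and every other requirement has had all of $C$ placed before $x$. It holds initially.

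For an open requirement, both $\mathrm{De}_G(x)$ and $C\setminus W$ lie in the component of $U-W$ containing $x$. A step in a component $A$ places only vertices of $A$, since $W\cup A$ is convex by (P3). Thus only a step whose component contains the vertex $x$ of an open requirement can break the invariant. Call such a step *critical*.

At a critical step, apply Lemma 1 to $U[A]$, oriented by $G$, with the pairs $(H_i\cap A,x)$ arising from its open requirements. These are requirements in $U[A]$, because convexity is preserved by restriction to an induced subgraph. Each $H_i\cap A$ contains the nonempty set $C\setminus W$.

The lemma gives an eligible index set whose $K$ avoids the union $Z$ of the corresponding sets $\mathrm{De}_G(x)$. The sampler picks it with probability at least $2^{-r}$. The set $V\setminus Z$ is convex by (P2) and contains $W\cup K$, so the new hull avoids $Z$. The invariant is preserved.

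Charge each critical step to an index $i$ of one of its open requirements. Its component meets the clique $\Gamma_i$. Since $\Gamma_i\setminus W$ always lies in a single component, the components of the steps charged to $i$ are nested. An index set chosen at one of these steps is ineligible at all later ones. Hence there are at most $r2^r$ critical steps, each succeeding with conditional probability at least $2^{-r}$. □

### A.5 Proof of Theorem 2

**The output is valid.** The while loop produces a member by (F1) and (F2). Call $P(t)\cup\{t\}$ the *family* of $t$, and suppose it lies in exactly one maximal clique $Q$.

The family of every later vertex of $Q$ contains that of $t$, so it also lies only in $Q$. From $t$ onward, each vertex of $Q$ therefore has exactly the earlier vertices of $Q$ as its $U$-parents. Compelled parents are shared within a component. Thus the adjustment moves $t$ to the end of $Q$ by successive covered reversals, and (F4) applies. Every reversed edge joins two vertices whose families, before the adjustment, lie only in $Q$.

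**Choosing the guesses.** Fix $G$ and $h_1,\dots,h_m$, and ignore atoms constant on $\mathcal C$. For each atom other than a false collider, we specify a pair $(H,\Gamma)$ such that every member containing its protected edges agrees with $G$ on that atom.

*Atoms covered by Lemma 3(a).* Take $H=\Gamma=\{z\}$. Every $U$-edge leaving $z$ in $G$ is protected.

*A false atom $x\rightsquigarrow y$.* Here $x\notin\mathrm{An}_G(D_y)$. If $(D_y,x)$ is a requirement, take $H=D_y$ and $\Gamma=N(x)\cap D_y$, and use (R2) and Lemma 2.

Otherwise, let $A$ be the component of $U-D_y$ containing $x$. By (R1), some $c\in N(A)$ is not adjacent to $x$. Let $L$ be the component of $U-(N(x)\cup\{x\})$ containing $c$. Then $S=N(L)\subseteq N(x)$ is a minimal $x$–$c$ separator.

Each $v\in S$ is the second vertex of an induced path from $x$ through $L$ to $c$. An edge $x\to v$ in $G$ would therefore give $x\in\mathrm{An}_G(D_y)$ by (P1). Hence $S\subseteq P_G(x)$, and $(S,x)$ is a requirement met by $G$. Take $H=\Gamma=S$.

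To see that this suffices, consider any $U$-path from $x$ to $D_y$. It enters $D_y$ in the clique $N(A)$, at $c$ or a neighbor of $c$, and therefore in $L\cup S$. So it meets $S$. It cannot be directed away from $x$ when $S\subseteq P(x)$.

*A true collider atom.* Take $(Q,F)$ from Lemma 3(b), and let $z\notin F$ be last in $Q$ under $G$. Any $H=\Gamma$ with $F\subseteq H\subseteq Q\setminus\{z\}$ protects all edges from $F$ to $z$. A uniform subset of $Q$ has this form with probability at least $1/8$.

**False collider atoms.** Group these by their clique $Q$, and choose one set $F_Q$ from each group. The last vertex $z_Q$ of $Q$ under $G$ belongs to every set $F$ in that group. If the group has at least two atoms and $F_Q=\{z_Q,y\}$, add the guess $H=\Gamma=\{y\}$. This protects $y\to z_Q$.

Let $r$ count all the guesses and $s$ the groups. Then $r+s\le m$.

Suppose the while loop produces a member $G'$ containing every protected edge. Let $t_Q$ be the last vertex of $F_Q$ under $G'$. We claim that no protected edge goes from $t_Q$ to another vertex of $Q$.

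This is clear if $t_Q=z_Q$, since protected edges belong to $G$. Otherwise write $y=t_Q$ and $z=z_Q$, so that $z\to y$ in $G'$. Suppose $y\to w$ is protected by $(H_i,w)\in\mathcal R$, with $w\in Q$. Put $C=N(w)\cap H_i$, which contains $y$. We have $w\ne z$, so $w\to z$ in $G$ and hence $z\notin H_i$. There are two cases.

- Some $c\in C$ is not adjacent to $z$. Then $c\to w$ forces $w\to z$ in $G'$, giving the cycle $y\to w\to z\to y$.
- Every vertex of $C$ is adjacent to $z$. Since $w$ and $z$ lie in the same component of $U-H_i$, (R1) makes $(H_i,z)$ a requirement with the same set $C$. The graph $G$ meets it by acyclicity, because $c\to w\to z$ for every $c\in C$. So $y\to z$ is protected, contradicting $z\to y$ in $G'$.

This proves the claim.

Now suppose the final $s$ draws are the vertices $t_Q$, in a fixed order. The family of $t_Q$ contains $F_Q$, so it lies only in $Q$. Adjustments for other cliques therefore reverse no edge at $t_Q$, either before or after its own adjustment.

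It follows that no protected edge is reversed and each $t_Q$ ends last in $Q$. This falsifies a group consisting of one atom. In a larger group $t_Q=z_Q$, so it falsifies every atom of that group as well.

**Probability.** The values $r,s$ are drawn with probability $(m+1)^{-2}$. Each guess has the specified form with probability at least $1/(32d)$. By Lemma 4, the total success probability is at least
$$(m+1)^{-2}(32d)^{-r}\,2^{-r^22^r}d^{-s}\ge c_md^{-m}.\qquad\square$$

### A.6 Proof of Theorem 3

(a) There are at most $(8d^2)^m$ lists of $m$ atoms with assigned truth values. By Theorem 2, each list realized in $\mathcal C$ is missed by the pool with probability at most $\exp(-nc_md^{-m})$. A pool realizing all of them is exact, so a union bound gives Eq. (2).

(b) Take $m$ disjoint undirected stars, each with $\lfloor d/m\rfloor-1$ leaves, and pad with isolated vertices. Let their centers be $v_1,\dots,v_m$. For each choice of one leaf $\ell_i$ per star, the hypothesis
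$$(v_1\to\ell_1)\vee\dots\vee(v_m\to\ell_m)$$
has exactly one counterexample, the member rooted at those leaves. An exact pool must contain all $M$ such members.

Let their sampling probabilities be $p_1,\dots,p_M$, and let $X$ count those missed by $n$ draws. Since $(1-p_i-p_j)^n\le(1-p_i)^n(1-p_j)^n$, we have $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le1/\mathbb EX$. By convexity,
$$\mathbb EX\ge M(1-1/M)^n\ge Me^{-n/(M-1)}.$$
Success probability at least $1/2$ forces $\mathbb EX\le2$, which gives the bound. □

### A.7 Uniform sampling and order dimension

*Proof of Proposition 1.* Partition a clique into blocks $B_1,\dots,B_t$ of size $b$. Add a path $s_0,\dots,s_t$, and join $s_i$ to $B_1\cup\dots\cup B_i$. Any order of the clique followed by $s_t,\dots,s_0$ is perfect. Thus the acyclic orientations without v-structures form a class with at least $(tb)!$ members. By (F2), some member refutes $s_1\to s_0$.

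Suppose $s_0\to s_1$. By (P1), the following induced paths are directed forward:

- $s_0,\dots,s_t$;
- $s_0,\dots,s_i,v$, for $v\in B_i$;
- $s_0,\dots,s_i,v,w$, for $v\in B_i$ and either $w\in B_j$ with $j>i$ or $w=s_j$ with $j\ge i+2$.

The only undetermined edges lie inside $B_t$ or the cliques $B_i\cup\{s_{i+1}\}$ with $i<t$. The refutation probability is therefore at most
$$\frac{((b+1)!)^t}{(tb)!}.$$

Take $b=\lceil\ln d\rceil$ and $t=\lfloor(d-1)/(b+1)\rfloor$, padding with isolated vertices. The numerator is $\exp(O(d\log\log d))$ and the denominator is $d^{(1-o(1))d}$. For $t=7$ and $b=2$, there are 22 vertices and the bound is $6^7/14!<3.3\times10^{-6}$. □

*Proof of Proposition 2.* Given a partial order $(X,\le)$, put an acyclic tournament on $X$. Add a vertex $w$ and, for each $p\in X$, a vertex $y_p$ whose parents are $w$ and $X_p=\{q:q\le p\}$. Every edge into $y_p$ belongs to a v-structure. The members of the class therefore correspond exactly to linear orders of $X$.

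The only ancestor-template statements that are not always false are $x\rightsquigarrow y_p$ with $x\not\le p$. An order refutes this statement exactly when $x$ follows all of $X_p$. Hence any family of linear extensions whose intersection is $\le$ gives an exact pool.

Conversely, take an order from an exact pool. Assign each $p$ the position of the last element of $X_p$. Sort by this value, breaking ties by a fixed linear extension. The result is a linear extension, and it places $p$ before $x$ whenever the original order refutes $x\rightsquigarrow y_p$. The extensions obtained from the pool therefore have intersection $\le$. □
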